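# The Size of Permutation Models that Propagate Small Hall Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hnich, Smith and Walsh proved that arc-consistency on the channelling constraints of a permutation lies strictly between arc-consistency on the not-equals constraints and generalized arc-consistency on the all-different constraint. Channelling constraints propagate exactly the primal and dual Hall sets of size one. We determine, to within an additive constant in the exponent, how large a model must be to propagate all Hall sets of size at most $k$. Models may have arbitrary auxiliary variables, and their constraints are given as tables. For $n$ variables and fixed $k$, size $n^{(k+1)/2-o(1)}$ is necessary, and a probabilistic construction gives a binary model of size $n^{\lceil k/2\rceil+3+o(1)}$. For large fixed $k$, this is roughly the square root of the size obtained by enumerating Hall sets. It follows that there are arbitrarily long chains of increasingly tight models of polynomial size between the channelling and all-different constraints. It also follows that, for any fixed integer $\beta$ and large $n$, arc-consistency on a model of size $O(n^\beta)$ overlooks some conflict in which just $2\beta+1$ variables share $2\beta$ values.

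## 1. Introduction

How much a constraint solver prunes depends on how the problem is modelled. Permutations are a well studied case. We can post not-equals constraints, post one all-different constraint, or add a dual variable for each value and channel between the two viewpoints. The central theorem of Hnich, Smith and Walsh (2004) orders these models:

$$GAC_\forall \rightarrow AC_c \rightarrow AC_{\neq}.$$

That is, the all-different constraint ($\forall$) is strictly tighter than the channelling constraints ($c$), which are strictly tighter than the not-equals constraints ($\neq$). The first gap is witnessed by three variables that share two values.

Later work showed that no model of polynomial size closes this gap (Bessiere, Katsirelos, Narodytska, & Walsh, 2009a). The strongest published bound we know says that closing it takes size $2^{\Omega(\sqrt n)}$ (Rao, 2026). These results need conflicts whose size grows with $n$. They leave open whether some model of size $n^{10}$, say, could find every conflict of constant size. In the other direction, the direct way to propagate Hall sets of size $k$ is to post a cardinality constraint for every set of at most $k$ values. This takes size about $n^{k+1}$.

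We show that, for models with table constraints and fixed $k$, the right exponent is $k/2+O(1)$. The upper bound comes from dual modelling. Half of a conflict is handled in the primal viewpoint and half in the dual, and a chain of intermediate viewpoints channels between the two. The lower bound shows that no other choice of viewpoints does substantially better.

Section 2 fixes notation, and Section 3 illustrates the construction. Section 4 defines the levels of tightness and states the main theorem. We prove the upper bound in Section 5 and the lower bound in Section 6. Section 7 draws consequences for the comparison of models, and Section 8 treats injections. Sections 9 and 10 discuss related work and conclude.

## 2. Formal Background

The *primal variables* $x_1,\dots,x_n$ take values in $[n]=\{1,\dots,n\}$. We identify $x_p$ with its index $p$. We write $D(p)$ for its current domain, and $D(P)$ for the union of the domains of a set $P$ of variables. The *dual domain* of a value $v$ is $\{p : v\in D(p)\}$. Variables and values are the *vertices* of a complete bipartite graph, whose perfect matchings are the permutations. Logarithms are to base 2.

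A *model* $M$ is a constraint satisfaction problem on the primal variables and any number of auxiliary variables with finite domains. We require that an assignment to the primal variables extends to a solution iff it is a permutation. Constraints may have any arity and are given as tables of allowed tuples. The *size* $|M|$ is the sum of the domain sizes and the total length of the tables.

To *enforce AC* on $M$ from given primal domains, we start with full auxiliary domains and enforce generalized arc-consistency on every constraint. AC *fails* if a domain becomes empty. Primal domains are $AC_M$ iff AC neither fails nor prunes a primal value. They are $GAC_\forall$ iff they are non-empty and every value of every variable is used by some permutation within the domains.

We describe propagation by *rule systems*. A rule system has a finite set of *facts*, including a fact $\bot$ and the *input facts* $[p\neq v]$. Each *rule* has at most two premises and one conclusion, which is not an input fact. Rules may form cycles. A rule with $r>2$ premises abbreviates $r-1$ rules with new intermediate facts.

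On domains $D$, the input facts $[p\ne v]$ with $v\notin D(p)$ are given, and further facts are *derived* by the rules. Given facts count as derived. The system *refutes* $D$ if it derives $\bot$. It is *sound* if it refutes no permutation, viewed as a collection of singleton domains.

**Lemma 1** *For every model $M$, there is a sound system of $O(|M|)$ rules that refutes exactly the domains from which AC fails.*

**Proof:** Take a fact for the removal of each value and one for the loss of each tuple. The input $[p\neq v]$ removes $v$ from $x_p$. Removing a value loses every tuple that uses it. A value is removed once all its supports in some constraint are lost. (If it has no support to begin with, one rule without premises suffices.) Finally, $\bot$ follows once all the values of some variable are removed. These rules have total length $O(|M|)$ and describe AC exactly. They are sound because every permutation extends to a solution. □

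A *pigeonhole pair of order $k$* is a set $S$ of $k+1$ variables together with a set $T$ of $k$ values. Its *pigeonhole instance* has $D(p)=T$ for $p\in S$ and $D(p)=[n]\setminus T$ for $p\notin S$. Hnich et al. separate $GAC_\forall$ from $AC_c$ with the case $k=2$, $n=5$.

## 3. An Example

Suppose that four variables $s_1,\dots,s_4$ are confined to three values $t_1,t_2,t_3$. Colour all the variables with four colours so that $s_i$ has colour $i$. Colour all the values with three colours so that $t_j$ has colour $j$. A fixed stock of $O(\log n)$ colourings always contains suitable ones.

In the dual viewpoint, $t_1$ and $t_2$ are taken by variables of at most two colours. So there are two colours, say 3 and 4, for which the following holds:

> (a) No variable of colour 3 or 4 takes $t_1$ or $t_2$.

Given the domains of $s_3$ and $s_4$, this implies:

> (b) Neither $s_3$ nor $s_4$ takes a value of colour 1 or 2.

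In the primal viewpoint, (b) is contradictory, since both variables would need $t_3$.

Statement (a) names only two values, and (b) names only two variables. There are thus about $n^2$ statements of each kind. Linking them directly would take about $n^4$ constraints. We instead pass through statements saying that two small sets of variables avoid two small sets of values. The sets of variables shrink at the rate at which the sets of values grow, so the number of combinations stays near $n^2$. The links between successive statements have an overhead, but its exponent does not grow with the size of the conflict.

## 4. Constraint Tightness

For properties $A$ and $B$ of the primal domains, we write $A\hookrightarrow B$ if $A$ implies $B$. We write $A\rightarrow B$ if the implication is strict, and $A\leftrightarrow B$ if the properties are equivalent. This is the notation of Hnich et al., extended to models with auxiliary variables.

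Domains satisfy the *primal Hall condition of order $k$* iff, for every non-empty set $P$ of at most $k$ variables:

1. $|D(P)|\ge |P|$;
2. if $|D(P)|=|P|$, so that $P$ is a *Hall set*, then no variable outside $P$ has a value of $D(P)$ in its domain.

Domains are $HC_k$ iff both they and the dual domains satisfy this condition. These levels run from the channelling constraints to the all-different constraint.

**Property 1** *$HC_1\leftrightarrow AC_c$. For $n\ge2$ and $k\ge\lfloor n/2\rfloor$, $HC_k\leftrightarrow GAC_\forall$.*

**Proof:** With non-empty primal and dual domains, the constraints "$x_p=v$ iff $d_v=p$" are AC exactly when $D(p)=\{v\}$ is equivalent to the dual domain of $v$ being $\{p\}$. This is $HC_1$. It is the description by singleton variables and singleton values given by Hnich et al.

Clearly $GAC_\forall\hookrightarrow HC_k$. For the converse, suppose that $HC_k$ holds but no permutation uses $v\in D(p)$. Apply Hall's theorem with $p$ and $v$ deleted. This gives a non-empty set $P\not\ni p$ and a set $T\ni v$ with $D(P)\subseteq T$ and $|T|=|P|$. If $|P|\le k$, the primal condition excludes $v$ from $D(p)$. Otherwise, the $n-|P|\le k$ values outside $T$ occur only in the domains of the $n-|P|$ variables outside $P$. The dual condition then excludes $v$ from $D(p)$. □

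Put
$$\eta=\eta(n,k)=\sqrt{\log n\cdot\log(2k\log n)}.$$
Note that $\eta=o(\log n)$ whenever $k=n^{o(1)}$. Our main result is as follows.

**Theorem 1** *Let $\mathrm{size}_k(n)$ be the least size of a model $M$ with $AC_M\hookrightarrow HC_k$. There is an absolute constant $C$ such that, for $1\le k<n$,*
$$\left(\frac{n}{Ck^{21}\log n}\right)^{(k+1)/2}\ \le\ \mathrm{size}_k(n)\ \le\ n^{\lceil k/2\rceil+3}\,2^{Ck\eta}.$$
*The upper bound is achieved with binary constraints.*

For fixed $k$, the two exponents differ by at most 3. If $k\to\infty$ and $k=n^{o(1)}$, then $\mathrm{size}_k(n)=n^{(1/2+o(1))k}$.

## 5. Channelling Between Sets

A *detector of order $k$* is a sound rule system that refutes all domains in which $D(S)\subseteq T$ for some pigeonhole pair $(S,T)$ of order $k$. We first build small detectors, and then use them to prune.

### 5.1 Games

We use the game of Karchmer and Wigderson (1990), in its version for acyclic graphs (Razborov, 1995; Sokolov, 2017). Alice holds a permutation $\pi$, and Bob holds a pigeonhole pair $(S,T)$.

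A *game* is a finite acyclic graph of positions and moves. Each non-terminal position belongs to one of the players. Each position carries a *promise* for each player, which is a condition on that player's input. We require the following.

- Both promises always hold at the start.
- No move by one player breaks the promise of the other.
- A player who is to move, and whose promise holds, has a move after which it still holds.
- Each terminal position has a label $(p,v)$. There, Alice's promise implies $\pi(p)=v$, and Bob's implies $p\in S$ and $v\notin T$.

**Lemma 2** *A game yields a detector whose number of rules is linear in the number of positions and moves.*

**Proof:** Take one fact for each position, with $\bot$ for the start. A terminal position labelled $(p,v)$ follows from $[p\ne v]$. A position of Bob follows from any one of its successors. A position of Alice follows from all of its successors together.

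Two claims now follow by induction from the end of the game. If Bob's promise holds at a position and $D(S)\subseteq T$, then its fact is derived on $D$. If Alice's promise holds at a position, then its fact is not derived on $\pi$. Apply both at the start. □

### 5.2 Colourings, Groups and Buckets

Let $m=\lceil\log n\rceil$. Name the variables by distinct $m$-bit strings, and likewise the values. Put
$$w=\left\lceil\sqrt{m\log(2km)}\right\rceil,\qquad \ell=\lceil m/w\rceil,\qquad e_i=\min(iw,m)\quad(0\le i\le\ell).$$

An *$i$-group* is the set of variables with a given prefix of length $e_i$. Given a permutation $\psi$ of the values, an *$i$-bucket* is the set of values $v$ for which $\psi(v)$ has a given prefix of length $m-e_i$. The size of an $i$-group times the size of an $i$-bucket is at most $2^m<2n$.

Let $z=2m+11$. We call $\psi$ *good* for $\pi$ if, for every $i$, $\pi$ maps fewer than $z$ variables of any $i$-group into any $i$-bucket.

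**Lemma 3** *The following families exist:*

1. *for $r\le n$, a family of $O(e^r rm)$ maps $[n]\to[r]$ such that every $r$-set is mapped injectively by one of them;*
2. *a family of $O(rm)$ maps $[n]\to[r^2]$ such that every set of at most $r$ elements is mapped injectively by one of them;*
3. *a family of $O(nm)$ permutations $\psi$ that contains a good one for every $\pi$.*

**Proof:** Suppose that a random choice serves each of $N$ objects with probability at least $\rho$. By the union bound, some $\lceil(1+\ln N)/\rho\rceil$ choices serve them all. In the first two cases, a random map is injective on a given set with probability at least $e^{-r}$ and $1/2$ respectively.

In the third case, fix $\pi$ and take $\psi$ uniformly, so that $\psi\circ\pi$ is uniform. A group of size $g$ sends at least $z$ variables into a bucket of size $h$ with probability at most
$$\binom gz(h/n)^z\le 2^z/z!\le 2^{-z}.$$
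There are at most $(m+1)2^m\le4^m$ choices of $i$ and the two prefixes. So $\psi$ is good with probability at least $1/2$. There are $n!\le 2^{nm}$ permutations to serve. □

### 5.3 Detecting Conflicts

**Theorem 2** *For $1\le k<n$, there is a detector of order $k$ with at most $n^{\lceil (k+1)/2\rceil+2}\,2^{O(k\eta)}$ rules.*

**Proof:** Let $a=\lceil(k+1)/2\rceil$ and $b=\lfloor(k+1)/2\rfloor$. We describe a game. A position consists of the step reached and a record of the items that have been named and not yet deleted. A player who names an item promises that it has the stated property.

*Opening.* Bob names, from Lemma 3(1), a colouring $\gamma$ of the variables by $[k+1]$ that is injective on $S$. He also names a colouring $\delta$ of the values by $[k]$ that is injective on $T$. Let $s_c$ be the member of $S$ of colour $c$, and $t_j$ the member of $T$ of colour $j$. Alice names a permutation $\psi$ from Lemma 3(3) that is good for $\pi$.

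*Dual phase.* Bob names the strings $\psi(t_1),\dots,\psi(t_b)$. The variables that $\pi$ maps to these $b$ values have at most $b$ colours. Alice names a set $I$ of $a=k+1-b$ colours, none of which is among them.

*Channelling phase.* The record determines sets $Q_c$ of variables, for $c\in I$, and sets $B_j$ of values, for $j\le b$. Initially, $Q_c$ contains all variables of colour $c$. After stage $i$, $Q_c$ lies within an $i$-group, and $B_j$ consists of the values of colour $j$ in a recorded $i$-bucket. The end of the dual phase counts as stage 0, where $B_j=\{t_j\}$. Write $B=\bigcup_j B_j$. The players maintain these promises:
$$\text{Bob: } s_c\in Q_c \text{ and } t_j\in B_j\text{ for all } c\in I,\ j\le b;\qquad \text{Alice: } \pi(Q_c)\cap B=\emptyset\text{ for all } c\in I.$$
Bob is only allowed moves that leave every $Q_c$ non-empty.

Stage $i$, for $1\le i\le\ell$, begins with Bob naming the next $e_i-e_{i-1}$ bits of each $s_c$. Each $Q_c$ is restricted accordingly. Let $B_j^+$ be the set of values of colour $j$ in the $i$-bucket that contains the current bucket of $B_j$, and let $B^+=\bigcup_jB_j^+$.

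We then treat each $c\in I$ in turn. The aim is to empty the set
$$Z=\{p\in Q_c:\pi(p)\in B^+\}.$$
As $\psi$ is good, $|Z|<bz$.

1. Alice names a map $\varphi$ from Lemma 3(2), with $r=bz$, that is injective on $Z$.
2. Bob names $\varphi(s_c)$, and $Q_c$ is restricted to the variables with this image. Now $|Z|\le1$.
3. If $Z$ is empty, Alice says so, and we are done with $c$. Otherwise she names a pair $(p,v)\in Q_c\times(B^+\setminus B)$, promising that $Z=\{p\}$ and $\pi(p)=v$. Such a pair exists because $\pi(Q_c)$ avoids $B$.
4. By Bob's promise, $v\notin T$. Indeed, $v$ has some colour $j\le b$, and the only member of $T$ of that colour lies in $B_j$. If $p=s_c$, Bob ends the game with label $(p,v)$. Otherwise he names a bit position at which $s_c$ differs from $p$. Then $Q_c$ is restricted to the variables that differ from $p$ there, and this position and bit value are recorded. Now $Z$ is empty, and $(p,v)$ is deleted.

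Bob's moves only shrink the sets $Q_c$, so they preserve Alice's promises. Alice's moves change neither $Q_c$ nor $B_j$, so they preserve Bob's. Once every $c$ has been treated, each $\pi(Q_c)$ avoids $B^+$. We then delete the last $e_i-e_{i-1}$ bits of each bucket prefix, so that $B_j$ becomes $B_j^+$.

*Primal phase.* After stage $\ell$, each $Q_c$ is a single variable, and $B$ contains every value of colours $1,\dots,b$. So $\pi$ maps these $a$ variables to values of the remaining $k-b=a-1$ colours. Alice names two of them, $p\ne p'$, whose values have the same colour. (If $a=1$, her promise cannot hold here, and she has no move.)

Everything except $\delta,p,p'$ is then deleted. Bob's promise is now that $p,p'\in S$ and that $\delta$ is injective on $T$. Alice names two distinct values $v,v'$ of the same colour, promising that $\pi(p)=v$ and $\pi(p')=v'$. At least one of them lies outside $T$. Bob ends the game with the corresponding label.

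*Size.* A move either adds an item to the record, and is determined by its target, or is a forced deletion, and is determined by its source. It therefore suffices to count positions. During stage $i$, the record has:

- $2^{O(k)}m^2$ choices for $\gamma$, $\delta$ and $I$;
- $O(nm)$ choices for $\psi$;
- at most $2^{ae_i+b(m-e_{i-1})}\le 2^{a(m+w)}\le(2n)^a2^{aw}$ choices for the group and bucket prefixes;
- $(2km)^{O(1)}$ choices for the map, image, bit position and bit value, for each of at most $a\ell$ pairs of a colour and a stage;
- at most $b2^m<2bn$ choices for the current pair $(p,v)$, since $p$ lies in a known $i$-group and $v$ in one of $b$ known $i$-buckets.

There are $O(k\ell)$ steps. The opening and the dual phase obey the same bound. So does the primal phase before its deletion, up to a factor $a^2$. After that deletion there are $2^{O(k)}mn^4$ positions, and these occur only if $a\ge2$. The total is
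$$n^{a+2}\,2^{O(kw+k\ell\log(2km))}=n^{a+2}\,2^{O(k\eta)}.$$
Lemma 2 completes the proof. □

### 5.4 Pruning Values

**Theorem 3** *For $1\le k<n$, there is a binary model $M$ of size at most $n^{\lceil k/2\rceil+3}\,2^{O(k\eta)}$ with $AC_M\hookrightarrow HC_k$.*

**Proof:** Introduce dual variables $d_v$ and Boolean variables $y_{pv}$. Post "$y_{pv}=1$ iff $x_p\ne v$" and "$y_{pv}=1$ iff $d_v\neq p$". These constraints have total size $O(n^3)$ and force a permutation.

Let $\mathcal G$ consist of the colour classes of the maps in Lemma 3(1) with $r=k+1$. For every set $P$ of at most $k$ variables and every $p\notin P$, some $G\in\mathcal G$ contains $p$ and is disjoint from $P$.

For each $j\in[k]$, each value $v$ and each $G\in\mathcal G$, take a fresh copy of a detector of order $j-1$. For order 0, use the rules $\bigwedge_{v'}[p\neq v']\to\bot$. Give each non-input fact of the copy a Boolean variable. Identify the input facts with the variables $y$, except that $[p\ne v]$ is replaced by the constant 1 for $p\notin G$. Add the rules $\bot\to y_{pv}$ for $p\in G$, where $\bot$ belongs to this copy. Then repeat the construction with variables and values exchanged.

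Each rule is a clause of at most three literals. We post it using a new variable that selects a literal, with binary constraints forcing the selected literal to be true. In arc-consistent domains, if all the premises of a rule have domain $\{1\}$, so does its conclusion. There are $n\cdot2^{O(k)}m$ copies, so Theorem 2 gives the size bound.

To show that $M$ is a model, take a permutation $\pi$ and give $d$ and $y$ their intended values. In each copy, set exactly the derivable facts to 1. If $\pi^{-1}(v)\in G$, the constants agree with $\pi$, so $\bot$ is 0 by soundness. Otherwise, $y_{pv}=1$ for all $p\in G$. In both cases every rule is satisfied. The exchanged copies are symmetric.

To show tightness, consider non-empty arc-consistent domains for $M$. Then $y_{pv}$ has domain $\{1\}$ iff $v\notin D(p)$, and the domain of $d_v$ is the dual domain of $v$. Suppose that $|D(P)|\le|P|=j\le k$, that $v\in D(P)$, and that $p\notin P$. Choose $G$ containing $p$ and disjoint from $P$. In the copy for $(j,v,G)$, the $j$ variables of $P$ are confined to the at most $j-1$ values of $D(P)\setminus\{v\}$. This copy derives $\bot$, so $v\notin D(p)$. This proves part 2 of the primal Hall condition.

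For part 1, suppose that $|D(P)|<|P|\le k$. Apply the same argument to $P\setminus\{p\}$ for each $p\in P$. It shows that the domains in $P$ are pairwise disjoint. As they are non-empty, $|D(P)|\ge|P|$, a contradiction. The dual condition follows by symmetry. □

## 6. Arbitrary Models

We now show that a small rule system misses many pigeonhole instances.

**Theorem 4** *There is an absolute constant $C_0$ such that, for $1\le k<n$, a sound system with at most*
$$\left(\frac{n}{C_0k^{21}\log n}\right)^{(k+1)/2}$$
*rules refutes at most half of the pigeonhole instances of order $k$.*

The proof occupies this section. We associate with each fact a procedure that queries vertices of the instance. A refutation must use a rule whose procedures query at least $k+1$ new vertices. For a fixed rule, each such vertex has only about $\sqrt n$ possibilities. One rule can therefore serve only a fraction of about $n^{-(k+1)/2}$ of the instances.

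### 6.1 Spread Families of Matchings

**Lemma 4** *Let $j,\tau\ge1$ be integers, and let $N\ge L\ge64j^2\tau$. Let $\mathcal A$ be a non-empty family of $j$-edge matchings in $K_{N,N}$. Suppose that every matching $\lambda$ is contained in at most $(LN)^{-|\lambda|}|\mathcal A|$ members. Then a uniformly random perfect matching contains no member of $\mathcal A$ with probability at most $2e^{-\tau/6}$.*

**Proof:** Let $r=\lfloor N/(16j\tau)\rfloor$. Then $r\ge2j$ and $r\ge N/(32j\tau)$. Order the edges of the perfect matching at random, and reveal $\tau$ successive batches of $r$ edges.

We first show that most members avoid the revealed vertices. Weight each vertex by the fraction of members that cover it. Each weight is at most $N/(LN)=1/L$, and the weights on each side sum to $j$. The revealed vertices on one side form a uniform subset of size $\tau r$, so their total weight $W$ has mean at most $1/16$.

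The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Using $e^x\le1+(e-1)x$ on $[0,1]$, we get $\mathbb E\,e^{LW}\le e^{(e-1)L/16}$. Hence $\Pr[W\ge1/4]\le e^{-L/8}$. So, except with probability $2e^{-L/8}$, at least half of the members avoid all revealed vertices.

Now condition on some initial batches. Suppose that the family $\mathcal A'$ of members avoiding their vertices has size at least $|\mathcal A|/2$. The next batch is a uniform $r$-edge matching on the $N'\ge2r$ remaining vertices of each side. Let $P_i$ be the probability that it contains a given $i$-edge matching on these vertices. Then $P_0=1$ and
$$\frac{P_{i+1}}{P_i}=\frac{r-i}{(N'-i)^2}.$$
This ratio decreases with $i$ for $i<r$, and is at least $r/(2N^2)$ for $i<j$. Hence, for $0\le i\le j$,
$$P_{2j-i}\le P_jP_{j-i}\le P_j^2\,(2N^2/r)^i .$$

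Let $Y$ count the members of $\mathcal A'$ in the batch. A given member shares exactly $i$ edges with at most $2\binom ji(LN)^{-i}|\mathcal A'|$ members. Pairs whose union is not a matching contribute nothing to $\mathbb E\,Y^2$. Therefore
$$\frac{\mathbb E\,Y^2}{(\mathbb E\,Y)^2}\le2\left(1+\frac{2N}{Lr}\right)^j\le2\left(1+\frac1j\right)^j<6 .$$
By Cauchy–Schwarz, $Y>0$ with probability at least $1/6$. So all the batches fail with probability at most $(5/6)^\tau+2e^{-L/8}\le2e^{-\tau/6}$. □

### 6.2 Forbidden Matchings

Fix a system as in Theorem 4. We may assume that it has a rule, so $n\ge C_0k^{21}\log n$. Put
$$\varepsilon=n^{-4k},\qquad \tau=\lceil30k\ln n\rceil,\qquad L=64k^2\tau,\qquad R=2\sqrt{Ln}.$$
For large enough $C_0$, we have $n\ge16$, $n-k\ge L$, $(2k+1)R\le n$ and $2e^{-\tau/6}<\varepsilon$. There are at most $n^k$ rules. Ignoring unused facts, there are thus at most $4n^k$ non-input facts.

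We begin by discarding some permutations. Let $\mathcal U$ initially contain all of them. For a fact $f$, let $X_f$ be the set of $\pi\in\mathcal U$ on which $f$ is *not* derived.

Suppose that, for some non-input fact $f$ and some matching $\mu$ with at most $k$ edges, the number of members of $X_f$ containing $\mu$ is positive but less than $\varepsilon n!$. Delete these members from $\mathcal U$, and repeat for as long as possible. Each pair $(f,\mu)$ is used at most once, and there are at most $4n^k\cdot2n^{2k}$ pairs. So at most $n!/2$ permutations are deleted. From now on, $\mathcal U$ and $X_f$ have their final values.

A matching with at most $k$ edges is *allowed* for $f$ if some member of $X_f$ contains it. Otherwise it is *forbidden*. If $f$ is not an input, an allowed matching lies in at least $\varepsilon n!$ members of $X_f$.

Let $\mu$ be allowed for a non-input fact $f$. An *obstruction* for $(f,\mu)$ is an inclusion-minimal matching $\lambda$, vertex-disjoint from $\mu$, such that $\mu\cup\lambda$ has at most $k$ edges and is forbidden.

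**Lemma 5** *There are at most $(Ln)^j$ obstructions for $(f,\mu)$ with $j$ edges.*

**Proof:** Suppose that there are more. Let $\Lambda(\nu)$ be the set of those that contain the matching $\nu$. Choose $\nu$ to maximize $|\Lambda(\nu)|(Ln)^{|\nu|}$. The maximum exceeds $(Ln)^j$, so $\nu$ is a proper subset of an obstruction. Hence $\mu\cup\nu$ is allowed.

Consider $\mathcal A=\{\lambda\setminus\nu:\lambda\in\Lambda(\nu)\}$ on the $N=n-|\mu\cup\nu|$ remaining vertices of each side. By the choice of $\nu$, it satisfies the hypothesis of Lemma 4. So fewer than $\varepsilon n!$ permutations contain $\mu\cup\nu$ but no member of $\mathcal A$. However, every member of $X_f$ that contains $\mu\cup\nu$ is such a permutation, and there are at least $\varepsilon n!$ of them. □

We next replace obstructions by sets of vertices.

**Lemma 6** *There is a family $\mathcal K(f,\mu)$ of non-empty sets of vertices not covered by $\mu$, such that:*

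1. *the vertex set of every obstruction for $(f,\mu)$ contains a member;*
2. *$\sum_{K\in\mathcal K(f,\mu)}R^{-|K|}\le1/3$;*
3. *for every vertex set $K_0$ and every $u\ge0$, at most $R^u$ members consist of $K_0$ and $u$ further vertices.*

**Proof:** Consider all families of sets of uncovered vertices that satisfy (1), allowing the empty set as a member. Choose one of least weight $\sum_K R^{-|K|}$. By Lemma 5, the vertex sets of the obstructions themselves have weight at most $\sum_{j\ge1}(Ln)^jR^{-2j}=1/3$. This gives (2), and shows that the empty set is not a member.

If some members contain $K_0$, replacing them all by $K_0$ preserves (1). Their total weight is therefore at most $R^{-|K_0|}$, which gives (3). □

We fix these families, and an order on each. They do not depend on the instance.

### 6.3 Runs

Consider a pigeonhole instance $(S,T)$, and let $V=S\cup T$. Let $\sigma$ be a $k$-edge matching between $S$ and $T$. It leaves one variable $q\in S$ unmatched.

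The *run* of a non-input fact $f$ on $\sigma$ starts with $\mu=\emptyset$ and repeats these steps:

1. If $\mu$ is forbidden for $f$, *reject*.
2. If no member of $\mathcal K(f,\mu)$ lies within $V$, *accept*.
3. Otherwise, *request* the first member $K$ that lies within $V$. If $q\in K$, *stall*. If not, add to $\mu$ the edges of $\sigma$ that meet $K$.

The requests of a run are disjoint and non-empty. There are at most $k+1$ of them, since each request that does not stall adds an edge.

If the run rejects, then $\sigma\supseteq\mu$ is forbidden. If it accepts, then $\sigma$ is allowed. Otherwise $\sigma\setminus\mu$ would contain an obstruction, and $V$ would contain a member of $\mathcal K(f,\mu)$.

We also define a run for each input fact $[p\ne v]$ that is given in the instance. Exactly one of $p$ and $v$ lies in $V$, and the run requests that vertex. It stalls if the vertex is $q$, and rejects otherwise. Rejection again implies that $\sigma$ is forbidden. Indeed, every member of $X_{[p\neq v]}$ contains the edge $(p,v)$, whereas $\sigma$ matches the requested vertex within $V$.

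A fact is *open* in the instance if its run accepts on some $\sigma$. Given input facts are never open.

Consider a rule whose input premises, if any, are given. For a matching $\sigma$, list the requests made by the run of its conclusion, followed by those made by the runs of its premises in order. If some request contains $q$, cut the list just after the first such request, and call the result the *trace* of $\sigma$. The instance is *critical* for the rule if some $\sigma$ has a trace that meets every edge of $\sigma$.

**Lemma 7** *If the conclusion of such a rule is open and none of its premises is open, then the instance is critical for the rule.*

**Proof:** Let $g$ be the conclusion, and take any $\sigma$ on which $g$ accepts. Some $\pi\in X_g$ contains $\sigma$. As $g$ is not derived on $\pi$, some premise $f$ is not derived on $\pi$ either. Thus $\sigma$ is allowed for $f$, and the run of $f$ does not reject. It does not accept, so it stalls. Hence $\sigma$ has a trace, and the whole run of $g$ precedes the last request of this trace.

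Among all such $\sigma$, choose one whose trace meets the most edges. Suppose that an edge $(p,v)$ of $\sigma$ is not met. Let $\sigma'$ be obtained by replacing $(p,v)$ with $(q,v)$.

The requests before the last contain none of $p$, $q$ and $v$. So the runs on $\sigma'$ proceed exactly as on $\sigma$, up to and including the choice of the last request. In particular, $g$ accepts on $\sigma'$, so $\sigma'$ has a trace. None of these requests contains $p$, the variable that $\sigma'$ leaves unmatched. The trace of $\sigma'$ therefore extends that of $\sigma$. It meets all the edges met before, and also $(q,v)$. This contradicts the choice of $\sigma$. □

### 6.4 Counting Critical Instances

**Lemma 8** *The fraction of instances that are critical for a fixed rule is at most $\big(16(k+2)^{18}L/n\big)^{(k+1)/2}$.*

**Proof:** Take a critical instance and a matching $\sigma$ that witnesses this. Place the vertices of $V$ in slots $1,\dots,2k+1$. The variable and value of the $i$th edge of $\sigma$ go in slots $2i-1$ and $2i$, and $q$ goes in the last slot.

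The *pattern* of the trace states, for each of the at most three runs and each slot, which request of that run contains the slot, if any. There are at most $(k+2)^{3(2k+1)}$ patterns.

Fix a pattern. We count the ways to fill the slots by going through the requests in order. At each request, we first fill its empty slots. We then fill the slots of their partners under $\sigma$, if these are still empty.

When a request is reached, the current matching $\mu$ of its run is known. It consists of the edges that meet earlier requests of that run, and their slots are already filled. The request consists of a known set $K_0$ and a known number $u$ of new vertices. By Lemma 6(3), there are at most $R^u$ choices for the set of new vertices. This also holds for an input fact, where $u\le1$ and there are only two possible requests. The new vertices can be placed in at most $u!\le(2k+1)^u$ ways. Each partner filled afterwards has at most $n$ choices.

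The trace meets every edge of $\sigma$ and contains $q$, so every slot is eventually filled. When an edge is first met, both of its slots are empty. Each edge thus supplies at least one new vertex to a request, and $q$ supplies one more. So the numbers $u$ sum to at least $k+1$. As $(2k+1)R\le n$, a pattern has at most $((2k+1)R)^{k+1}n^k$ fillings.

There are $\binom n{k+1}\binom nk\ge(n/(k+1))^{2k+1}$ instances. The critical fraction is therefore at most
$$(k+2)^{4(2k+1)}\left(\frac{(2k+1)R}{n}\right)^{k+1}\le\left(\frac{2(k+2)^9R}{n}\right)^{k+1}.$$
Substituting $R=2\sqrt{Ln}$ gives the claim. □

**Proof of Theorem 4:** We have $L=O(k^3\log n)$. By Lemma 8, if $C_0$ is large enough, at most a sixth of the instances are critical for some rule.

By soundness, $X_\bot=\mathcal U\ne\emptyset$, so the empty matching is allowed for $\bot$. A uniformly random instance contains a given vertex set $K$ with probability at most $((k+1)/n)^{|K|}\le R^{-|K|}$. By Lemma 6(2), at most a third of the instances contain a member of $\mathcal K(\bot,\emptyset)$. In all other instances, the run of $\bot$ accepts at once.

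So in at least half of the instances, $\bot$ is open and the instance is critical for no rule. In such an instance, Lemma 7 and induction on the length of a derivation show that no derived fact is open. Hence $\bot$ is not derived. □

**Proof of Theorem 1:** The upper bound is Theorem 3. For the lower bound, note that no subdomains of a pigeonhole instance of order $k$ satisfy the primal Hall condition of order $k$. Any $k$ variables of $S$ would form a Hall set on $T$, leaving no value for the last one. So if $AC_M\hookrightarrow HC_k$, then AC fails from every such instance. Now apply Lemma 1 and Theorem 4, absorbing the constant of Lemma 1 into $C$. □

## 7. Theoretical Comparison

### 7.1 Arc-Consistency

Let $M_k$ be the union of the models of Theorem 3 for orders $1,\dots,k$, sharing only the primal variables. For fixed $k$, this is a binary model of size at most $n^{\lceil k/2\rceil+3+o(1)}$. These models refine the ordering of Hnich et al. into chains of any fixed length.

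**Theorem 5** *For every fixed $k\ge2$ and all sufficiently large $n$:*
$$GAC_\forall\rightarrow AC_{M_{k+7}}\rightarrow AC_{M_k}\rightarrow AC_c\rightarrow AC_{\neq}$$

**Proof:** The last arrow is due to Hnich et al. The first implication holds because every permutation extends to a solution of every model. The second holds because $M_{k+7}$ contains $M_k$. The third follows from Theorem 3 and Property 1.

To show that the second is strict, note that $(k+8)/2>\lceil k/2\rceil+3$. By Lemma 1 and Theorem 4, there is a pigeonhole instance of order $k+7$ from which AC on $M_k$ does not fail. The resulting domains are $AC_{M_k}$ but not $HC_{k+7}$. The same argument, with $M_{k+7}$ and order $k+14$, shows that the first is strict. For the third, a pigeonhole instance of order 2 with $n\ge5$ is $HC_1$ but not $HC_2$. □

### 7.2 Higher Levels of Consistency

Conflicts of constant size defeat every model of polynomial size. For binary models, this remains true at any fixed level of strong consistency.

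**Theorem 6** *Fix positive integers $\beta$ and $r$, and consider models $M$ of size $O(n^\beta)$. For all sufficiently large $n$:*

1. *AC on $M$ fails from at most half of the pigeonhole instances of order $2\beta$;*
2. *if $M$ is binary, enforcing strong $r$-consistency on $M$ fails from at most half of those of order $2\beta r$.*

**Proof:** The first part follows from Lemma 1 and Theorem 4, as $(2\beta+1)/2>\beta$.

For the second part, take a fact for each assignment to at most $r$ variables, stating that it is ruled out. An assignment is ruled out if it violates a constraint, uses a primal value excluded by an input fact, or extends by one variable an assignment that is ruled out. An assignment to fewer than $r$ variables is also ruled out if all its extensions to some further variable are. The empty assignment serves as $\bot$. This sound system describes strong $r$-consistency and has $O(|M|^r)$ rules. Apply Theorem 4 with $k=2\beta r$. □

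The case $r=3$ is strong path-consistency. It also covers the weaker singleton arc-consistency, path inverse consistency and restricted path-consistency (Debruyne & Bessière, 1997).

### 7.3 Maintaining Arc-Consistency

Hnich et al. show that the all-different constraint can save exponentially much search over the channelling constraints. The same is true against every model of polynomial size, and one conflict of constant size is enough.

**Theorem 7** *Fix a positive integer $\beta$, and consider models $M$ of size $O(n^\beta)$. For all sufficiently large $n$, there is a pigeonhole instance of order $4\beta$ on which maintaining AC on $M$, branching on $x_1,x_2,\dots$ in order, visits at least $n!/2^{O(\sqrt n\log n)}$ nodes. On this instance, both GAC on the all-different constraint and AC on $M_{4\beta}$ fail without search.*

**Proof:** Let $k=4\beta$ and $N=\lceil\sqrt n\rceil$. Take an assignment $\alpha$ of distinct values to the first $n-N$ variables. In the system of Lemma 1, fix the input facts whose truth is decided by $\alpha$. This gives a sound system for permutations of the remaining $N$ variables and values, with $O(N^{2\beta})$ rules. By Theorem 4, it refutes at most half of their pigeonhole instances of order $k$.

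Now average over $\alpha$. There is a pair $(S,T)$, with $S$ among the last $N$ variables, whose residual instance is unrefuted for at least half of the assignments $\alpha$ that avoid $T$. In all, $(n-k)!/(N-k)!$ assignments avoid $T$.

Start the search from the pigeonhole instance of $(S,T)$ on all $n$ variables. For each unrefuted $\alpha$, AC does not fail from the domains given by $\alpha$ and the residual instance. These domains lie within the initial ones and respect every decision on the branch to $\alpha$. So AC fails nowhere on that branch. As there is no solution, the search visits every such $\alpha$. Their number is at least $n!/(2n^kN!)$. The last claim follows from Theorem 3. □

## 8. Injective Mappings

A model of an injection from $n$ variables into $n'\ge n$ values is defined as before, with injections in place of permutations. Values may now go unused, so only the primal Hall condition applies.

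**Theorem 8** *Let $1\le k<n\le n'$. Every model of an injection on which AC achieves the primal Hall condition of order $k$ has size at least $(n/(Ck^{21}\log n))^{(k+1)/2}$, for an absolute constant $C$. There is a binary model with this property of size at most $(n')^{\lceil k/2\rceil+3}\,2^{O(k\eta(n',k))}$.*

**Proof:** For the lower bound, remove the last $n'-n$ values from every domain. This leaves a model of a permutation, and the proof of Theorem 1 used only the primal condition. For the upper bound, add $n'-n$ dummy variables, treat them as auxiliary, and apply Theorem 3. □

For fixed $k$ and $n'=O(n)$, the exponent is thus again $k/2+O(1)$.

## 9. Related Work

Hnich et al. (2004) compared the primal, dual and combined models under many local consistencies. Theorems 5 to 7 extend their separations between the all-different and channelling constraints to other models of polynomial size. Régin (1994) gave a polynomial algorithm for $GAC_\forall$. Our lower bounds concern propagation on decompositions, and do not apply to such algorithms.

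Bessiere, Katsirelos, Narodytska, Quimper and Walsh (2009b) achieved range and bounds consistency with one cardinality constraint per interval of values. They also experimented with keeping only the short intervals. The direct construction mentioned in Section 1 is the analogue for arbitrary sets of values. Theorem 3 has a smaller exponent than that construction for every fixed $k\ge6$.

Bessiere et al. (2009a) related decompositions to monotone circuits, and Lemma 1 is a form of their translation. They used Razborov's (1985) bound for perfect matching to rule out polynomial decompositions achieving $GAC_\forall$. That bound was raised to $2^{n^{1/3-o(1)}}$ by Cavalar, Göös, Riazanov, Sofronova and Sokolov (2025), and to $2^{\Omega(\sqrt n)}$ by Rao (2026). Applied to a subproblem with $O(k)$ variables, Rao's result gives $\mathrm{size}_k(n)\ge2^{\Omega(\sqrt k)}$, which does not grow with $n$. We know of no earlier lower bound for fixed $k$ whose exponent in $n$ grows with $k$. For full $GAC_\forall$, Rao's bound is stronger than what follows from Theorem 1.

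Our proofs use several known ideas. The colourings in Section 5 are those of colour-coding (Alon, Yuster, & Zwick, 1995). Discarding permutations and replacing many sets by their common part come from the method of approximations (Razborov, 1985; Alon & Boppana, 1987). Passing to a spread subfamily, as in Lemma 5, is standard in work on sunflowers (Alweiss, Lovett, Wu, & Zhang, 2021). Rao's bound also rests on a spread lemma for matchings, and we claim no novelty for Lemma 4. Querying the coordinates that have few possibilities is the idea behind lifting theorems (Garg, Göös, Kamath, & Sokolov, 2020; Lovett, Meka, Mertz, Pitassi, & Zhang, 2022). Charging each instance to one step of a derivation is the bottleneck counting of Haken (1985). To our knowledge, the gradual channelling of Section 5.3 and the count of traces in Sections 6.3 and 6.4 are new. These are the two steps that give the exponent $k/2$.

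## 10. Conclusions

Channelling constraints are the first level of a hierarchy of Hall conditions that ends at the all-different constraint. For models with table constraints and fixed $k$, reaching level $k$ takes size $n^{k/2+O(1)}$. Combining the primal and dual viewpoints halves the leading term in the exponent of the direct construction, and no further viewpoints can reduce that term.

Some questions remain. The two exponents in Theorem 1 still differ by up to 3. Our lower bound is also weak once $k$ is a fixed power of $n$. Finally, the models of Theorem 3 rely on randomly chosen families and have large lower-order factors. We do not claim that they are practical, and it would be useful to find compact versions for Hall sets of size two or three.
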